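# Convergence and Cycling of the Weiszfeld Algorithm for Powers of the $l_p$ Distance

Claude

*Autonomous unpublished manuscript*

Morris (1981) gave a convergence theorem for the Weiszfeld algorithm on the $\epsilon$-approximated Weber problem with $K$th powers of $l_p$ distances, assuming $1\le p\le2$ and $0<K\le p$. We prove that for $1\le p\le 2$ the same algorithm converges whenever $0<K\le\max\{2,2p-1\}$, although for $K>2$ it need not decrease the cost. For $1\le p<2$ and $p+1<K<3$ we construct problems, in suitable dimensions, on which it is attracted to a cycle. For rectangular distances we find the exact range: the algorithm converges on all problems if and only if $K\le2$.

---

THE ITERATION of Weiszfeld (1937) is usually justified, as in Kuhn (1973), by showing that every step lowers the cost. Cooper (1968) adapted the iteration to powers $K$ of the Euclidean distance. Morris (1981) treated powers of a smoothed $l_p$ distance and established descent for $1\le p\le2$ and $0<K\le p$.

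Later work has dealt mainly with singularities and step lengths. For $K=1$, Brimberg and Love (1992, 1993) studied the unsmoothed iteration, and Rodríguez-Chía and Valero-Franco (2013) gave a convergent modification for $p>2$. Chen (1984) altered the step length for powers of the Euclidean distance. Frenk et al. (1994) considered more general functions of smoothed distances. The recent treatment of singular iterates by Lai et al. (2024) retains the restriction $K\le p$.

This paper asks how large $K$ may be when $1\le p\le2$ and the algorithm is left unchanged. Descent is guaranteed exactly up to $K=2$, while the optimum is locally attracting for $1\le K\le3$. Our main results concern the interval between 2 and 3. A comparison argument that never evaluates the cost gives convergence up to $K=2p-1$. On the other hand, for every $p<2$ there are attracting cycles when $p+1<K<3$. We settle $p=1$ completely, but a gap remains for $1<p<2$, described at the end of Section 4. We also determine the exact range for asynchronous updating, and close with the multifacility problem for $K\le 2$.

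## 1. FORMALIZATION

Throughout, $1\le p\le2$, $K>0$ and $\kappa=K-p$. A *problem* consists of a dimension $N$, demand points $a_1,\dots,a_n\in\mathbb R^N$, weights $w_j>0$ and a constant $\epsilon>0$. Put

$$L(v)=\Big\{\sum_{t=1}^N(v_t^2+\epsilon)^{p/2}\Big\}^{1/p},\qquad L_j(x)=L(x-a_j),\qquad d_{jt}(x)=[(x_t-a_{jt})^2+\epsilon]^{1/2}.$$

The task is to

$$\text{minimize } C(x)=\sum_{j=1}^n w_jL_j(x)^K. \tag{1}$$

PROPERTY 1. *$L$ is strictly convex and $C$ is real analytic. For $K\ge1$, $C$ is strictly convex and has a unique minimizer $x^*$.*

This is known (Morris and Verdini 1979, Morris 1981). Each $(v_t^2+\epsilon)^{1/2}$ is positive, analytic and strictly convex, and the $l_p$ norm is convex and strictly increasing on the positive orthant.

## 2. THE ALGORITHM

Let $\alpha_{jt}(x)=w_jL_j(x)^{\kappa}d_{jt}(x)^{p-2}$ and $M_t(x)=\sum_j\alpha_{jt}(x)$. Then $\nabla_tC(x)=K\sum_j\alpha_{jt}(x)(x_t-a_{jt})$. Morris's algorithm is $x^{r+1}=T(x^r)$, where

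$$T_t(x)=\frac{\sum_j\alpha_{jt}(x)a_{jt}}{M_t(x)}=x_t-\frac{\nabla_tC(x)}{KM_t(x)},\qquad t=1,\dots,N. \tag{2}$$

The map $T$ is smooth, and its values lie in the smallest box (product of closed intervals) containing the demand points. Also, $T(x)=x$ exactly when $x$ is a stationary point of $C$.

PROPERTY 2. *If $1\le K\le3$, every eigenvalue of the Jacobian $T'(x^*)$ lies in $(-1,1)$.*

*Proof.* Fix $j$ and $h\ne0$, and let $\theta_t=(x_t-a_{jt})/d_{jt}$, so that $|\theta_t|<1$. The second derivative of $w_jL_j^K/K$ in direction $h$ is

$$\sum_t\alpha_{jt}h_t^2\,[1+(p-2)\theta_t^2]+\kappa w_jL_j^{\kappa-p}\Big(\sum_td_{jt}^{p-1}\theta_th_t\Big)^2.$$

By Cauchy's inequality the last square is at most $L_j^p\sum_td_{jt}^{p-2}\theta_t^2h_t^2$. The derivative therefore equals $\sum_t\alpha_{jt}h_t^2[1+(\lambda-2)\theta_t^2]$ for some $\lambda$ between $p$ and $K$. Since $|\lambda-2|\le1$, summation over $j$ gives $0\prec\nabla^2C\prec2KM$, where $M=\operatorname{diag}(M_t)$. Finally, $T'(x^*)=I-(KM)^{-1}\nabla^2C(x^*)$. ∎

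PROPERTY 3. *For every $K>2$ there are a problem and a point $x$ with $C(T(x))>C(x)$.*

*Proof.* Take $N=1$ and demand points $0$ and $1$ with weights $2$ and $1$. As $\epsilon\to0$ we have $T(0)\to1$, $C(0)\to1$ and $C(T(0))\to2$. ∎

We shall also allow coordinates to be updated separately and from outdated information, as in Chazan and Miranker (1969). Call $(x^r)$ an *asynchronous sequence* if, for all large $r$ and each $t$, either $x_t^{r+1}=x_t^r$ or coordinate $t$ is updated by

$$x_t^{r+1}=T_t(x_1^{\tau_1},\dots,x_N^{\tau_N}),\qquad \tau_s=\tau_s(r,t)\le r. \tag{3}$$

Every coordinate must be updated infinitely often, and the indices $\tau_s(r,t)$ must tend to infinity with $r$. The ordinary iterates form such a sequence.

## 3. CONVERGENCE PROOF

The first lemma uses the standard quadratic majorization (see Voss and Eckhardt 1980, Beck and Sabach 2015). We claim no novelty for its method, and have not determined how far it overlaps the results of Frenk et al.

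LEMMA 1. *If $K\le2$ and $y=T(x)$, then $C(y)\le C(x)-(K/2)\sum_tM_t(x)(y_t-x_t)^2$.*

*Proof.* Since $p/2\le1$, the function $(\sum_tu_t^{p/2})^{2/p}$ is concave for $u>0$. So is its $(K/2)$th power. The tangent inequality at $u_t=d_{jt}(x)^2$ gives

$$C(y)-C(x)\le\frac K2\sum_t\sum_j\alpha_{jt}(x)\big[(y_t-a_{jt})^2-(x_t-a_{jt})^2\big].$$

By (2), the inner sum equals $-M_t(x)(y_t-x_t)^2$. ∎

By Property 3, a different argument is needed for $K>2$. Enclosing the iterates in boxes is familiar from the theory of asynchronous computation (Bertsekas 1983). The new step is the following lemma. Its proof weights the coordinates by the sides of the box, which reduces the matter to convexity of $L$.

LEMMA 2. *Let $1\le K\le2p-1$ and $B=\prod_t[\underline x_t,\overline x_t]$. Suppose that for each $t$ there are $X^t,Y^t\in B$ with $T_t(X^t)=\overline x_t$ and $T_t(Y^t)=\underline x_t$. Then $B$ is a single point.*

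*Proof.* Let $R=\overline x-\underline x$ and suppose $R\neq0$. Define

$$E_{jt}=\alpha_{jt}(X^t)(\overline x_t-a_{jt})+\alpha_{jt}(Y^t)(a_{jt}-\underline x_t).$$

By (2), $\sum_jE_{jt}=0$ for each $t$. We obtain a contradiction by showing that $\sum_tR_tE_{jt}>0$ for each $j$.

Fix $j$, and let $e_t$ be the distance from $a_{jt}$ to $[\underline x_t,\overline x_t]$. Every $z\in B$ satisfies $e_t\le|z_t-a_{jt}|\le e_t+R_t$, and so $L(e)\le L_j(z)\le L(e+R)$. Let $\Lambda^-$ and $\Lambda^+$ be the smaller and the larger of $w_jL(e)^\kappa$ and $w_jL(e+R)^\kappa$. The hypothesis on $K$ says that $|\kappa|\le p-1$, so

$$\Lambda^-L(e+R)^{p-1}\ge\Lambda^+L(e)^{p-1}. \tag{4}$$

Because $p\le2$, every $z\in B$ also satisfies

$$\Lambda^-[(e_t+R_t)^2+\epsilon]^{p/2-1}\le\alpha_{jt}(z)\le\Lambda^+[e_t^2+\epsilon]^{p/2-1}.$$

If $a_{jt}$ is outside $[\underline x_t,\overline x_t]$, the factors $\overline x_t-a_{jt}$ and $a_{jt}-\underline x_t$ are $e_t+R_t$ and $-e_t$ in some order. Otherwise $e_t=0$, and the factors are nonnegative with sum $R_t$. In both cases

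$$\begin{aligned}E_{jt}&\ge\Lambda^-[(e_t+R_t)^2+\epsilon]^{p/2-1}(e_t+R_t)-\Lambda^+[e_t^2+\epsilon]^{p/2-1}e_t\\&=\Lambda^-L(e+R)^{p-1}\nabla_tL(e+R)-\Lambda^+L(e)^{p-1}\nabla_tL(e).\end{aligned}$$

Since $\nabla_tL(e+R)\ge0$, inequality (4) yields

$$\sum_tR_tE_{jt}\ge\Lambda^+L(e)^{p-1}\;R\cdot[\nabla L(e+R)-\nabla L(e)].$$

The right side is positive because $L$ is strictly convex. ∎

LEMMA 3. *If $1\le K\le2p-1$, every asynchronous sequence converges to $x^*$.*

*Proof.* The sequence is bounded because $T$ is. Let $\underline x_t$ and $\overline x_t$ be the lower and upper limits of $x_t^r$, and let $B$ be the resulting box. A coordinate is constant between updates, so $\overline x_t$ is the limit of a subsequence of the values (3). Along a further subsequence the arguments of $T_t$ converge to a point $X^t$. This point lies in $B$ because $\tau_s\to\infty$, and $T_t(X^t)=\overline x_t$ by continuity. The points $Y^t$ are found in the same way.

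By Lemma 2, $B$ is a single point. It is left unchanged by $T$, and so it is $x^*$. ∎

We need the following theorem of Absil et al. (2005). Let $f$ be real analytic on Euclidean space, and let $(x^r)$ be bounded. Suppose that, for some $\sigma>0$ and all $r$,

$$f(x^r)-f(x^{r+1})\ge\sigma\|\nabla f(x^r)\|\,\|x^{r+1}-x^r\|,$$

and that $f(x^{r+1})=f(x^r)$ implies $x^{r+1}=x^r$. Then $(x^r)$ converges. In particular, a bounded sequence converges to a stationary point of $f$ if there are $c_1,c_2>0$ with

$$f(x^r)-f(x^{r+1})\ge c_1\|x^{r+1}-x^r\|^2,\qquad\|\nabla f(x^r)\|\le c_2\|x^{r+1}-x^r\|. \tag{5}$$

THEOREM 1. *Let $1\le p\le2$ and $0<K\le\max\{2,2p-1\}$. For every problem (1) and every $x^0$, the sequence $x^{r+1}=T(x^r)$ converges to a stationary point of $C$. If $K\ge1$, the limit is $x^*$ and the error decays at least geometrically.*

*Proof.* Let $K\le2$. The iterates lie in a compact set, on which each $M_t$ lies between positive constants. Lemma 1 and (2) then give (5) with $f=C$. For $2<K\le2p-1$, use Lemma 3. The rate follows from Property 2, since $K\le3$. ∎

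The number $2p-1$ is the exact limit of Lemma 3.

THEOREM 2. *Let $1\le p\le2$. All asynchronous sequences of all problems, in all dimensions, converge if and only if $1\le K\le2p-1$.*

*Proof.* Only necessity remains. Take the two demand points $\pm(1,\dots,1)$ with equal weights. Then $T$ is odd, commutes with permutations of the coordinates, and satisfies $|T_t|<1$. Differentiation gives

$$\frac{\partial T_t}{\partial x_s}(0)=\frac{(2-p)\delta_{st}-\kappa/N}{1+\epsilon}. \tag{6}$$

Let $g(h)=T_1(h,-h,\dots,-h)$, so that $g'(0)=[2-p+\kappa(N-2)/N]/(1+\epsilon)$. If $K>2p-1$ take $N$ large, and if $K<1$ take $N=1$. In either case $g'(0)>1$ for small $\epsilon$. As $g(0)=0$ and $g(1)<1$, there is an $h>0$ with $g(h)=h$.

The sequence $x^r=(-1)^r(h,\dots,h)$ does not converge. It satisfies (3) with $\tau_t=r-1$ and $\tau_s=r$ for $s\ne t$. ∎

## 4. CYCLING

We return to the ordinary iteration and assume $p<2$. A demand point sharing one coordinate with the iterate then has a very large coefficient in that coordinate. This is the singularity studied by Brimberg and Love (1993) and Lai et al. We use it to shorten selected components of selected steps.

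Let $C^0$, $M^0$ and $T^0$ denote the functions above with $\epsilon=0$. They are smooth at every *regular* point, meaning a point $x$ with $x_t\ne a_{jt}$ for all $j,t$. A *partial step* leads from a regular point $x$ to a regular point $y$ such that each $y_t$ either equals $x_t$ or lies strictly between $x_t$ and $T^0_t(x)$. A *circuit* is a closed finite sequence of partial steps in which every coordinate changes at least once.

A *slide* is a move from $x$ to $y$ along a closed segment of regular points parallel to axis $t$, on which $(y_t-x_t)\nabla_tC^0<0$. On such a segment $T_t^0(z)-z_t$ has the sign of $y_t-x_t$ and is bounded away from zero. A slide can therefore be divided into finitely many partial steps.

A periodic orbit of $T$ is *attracting* if the product of the Jacobians around it has spectral radius less than one.

LEMMA 4. *Let $1\le p<2$ and $N\ge2$. If a set of weighted demand points admits a circuit, then finitely many demand points can be added, and $\epsilon>0$ chosen, so that $T$ has an attracting orbit of period greater than one.*

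*Proof.* Write the circuit as $z^0,\dots,z^m=z^0$, repeating a point so that $z^1=z^0$. Add one demand point of very small weight whose coordinates exceed all those in the circuit. This preserves the circuit and makes $T_t^0(z^r)\neq z_t^r$ for all $r,t$. Call the demand points now present *old*. Below, $T^0$ and $M^0$ refer to them.

In each run of steps that leave coordinate $t$ unchanged, give that coordinate small successive increments having the signs of $T_t^0(z^r)-z_t^r$. The step following the run absorbs the displacement. We obtain points $x^0,\dots,x^m=x^0$, arbitrarily near the $z^r$, with

$$x_t^{r+1}-x_t^r=\gamma_{rt}[T_t^0(x^r)-x_t^r],\qquad0<\gamma_{rt}<1. \tag{7}$$

These conditions are open, so we may take $x_t^0,\dots,x_t^{m-1}$ distinct for each $t$. Since $z^1=z^0$, we can also make $\max_t\gamma_{0t}$ as small as we wish.

For each $0\le r<m$ and each $t$, add a demand point $c^{rt}$ with weight $\omega_{rt}\epsilon^{1-p/2}$. Its $t$th coordinate is $x_t^r$. Its other coordinates equal a constant that exceeds every coordinate of $x^0,\dots,x^{m-1}$ by at least one. Let $\epsilon\to0$ with $\omega_{rt}$ fixed. The coefficient $\alpha$ of $c^{rt}$ in coordinate $s$ at $x^k$ tends to zero unless $(k,s)=(r,t)$. In that case it tends to $\omega_{rt}\lambda_{rt}$, where $\lambda_{rt}=\|x^r-c^{rt}\|_p^\kappa$.

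The requirement that $T(x^r)=x^{r+1}$ for all $r$ reads $\sum_j\alpha_{jt}(x^r)(a_{jt}-x_t^{r+1})=0$ for all $r,t$, with the sum over all demand points. This is a square linear system in the $\omega_{rt}$. As $\epsilon\to0$ it tends to the nonsingular diagonal system

$$\omega_{rt}\lambda_{rt}(x_t^{r+1}-x_t^r)=M_t^0(x^r)[T_t^0(x^r)-x_t^{r+1}].$$

By (7), the limiting solution is given by $\omega_{rt}\lambda_{rt}=M_t^0(x^r)(1-\gamma_{rt})/\gamma_{rt}>0$. For small $\epsilon$ the system therefore has a positive solution. With these weights the $x^r$ form an orbit of $T$, and $M_t(x^r)\to M_t^0(x^r)/\gamma_{rt}$.

To prove attraction, differentiate (2):

$$\nabla T_t(x^r)=\sum_j\frac{\alpha_{jt}(x^r)}{M_t(x^r)}\,(a_{jt}-x_t^{r+1})\,\nabla\log\alpha_{jt}(x^r).$$

The new points other than $c^{rt}$ contribute zero in the limit $\epsilon\to0$, since their logarithmic gradients stay bounded. The old points contribute $O(\gamma_{rt})$. For $c^{rt}$, the factor $d_{jt}$ has zero gradient at $x^r$, and $L_j\ge1$. Its contribution is thus $O(|x_t^r-x_t^{r+1}|)=O(\gamma_{rt})$.

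The constants in these two bounds are uniform for $x^r$ near $z^r$. Hence $\limsup_{\epsilon\to0}\|T'(x^r)\|\le A\max_t\gamma_{rt}$, where $A$ depends only on the circuit and the old points. Choose the $x^r$ so that $A^m\max_t\gamma_{0t}<1$, and then choose $\epsilon$ small. ∎

The next circuit starts so near a heavy demand point that the algorithm takes almost no account of it and jumps away. The coordinates then return one at a time. Each is driven back by the heavy point, whose pull is sustained by the coordinates still displaced.

LEMMA 5. *If $1\le p<2$ and $p+1<K<3$, some set of weighted demand points, with $N\ge2$, admits a circuit.*

*Proof.* Put $q=K-2$. Then $0<q<1$, $\kappa>1$, and $1-(p-1)/q=(\kappa-1)/q>\kappa-1$. Choose an integer $m\ge2$ and a number $\theta>1/q$ with

$$\kappa-1+1/m<1-\theta(p-1). \tag{8}$$

Let $N=m+1$. For a constant $\beta\in(0,1/8)$ and a large number $W$, define $b\in\mathbb R^N$ by

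$$b_1=1/4,\qquad b_k=W^{-(k-1)/m}\quad(2\le k\le m),\qquad b_N=\beta.$$

Place weight $W$ at the origin. At each vertex $\sigma\in\{-1,1\}^N$ place weight $1+b\cdot\sigma+\sigma_1\sigma_N/2$, which is positive for large $W$.

Taking $\epsilon=0$ and summing over the vertices only, put $D_t=\sum_\sigma\alpha_{\sigma t}$ and $G_t=\sum_\sigma\alpha_{\sigma t}\sigma_t$. Then

$$T_t^0(x)=\frac{G_t(x)}{D_t(x)+W\|x\|_p^\kappa|x_t|^{p-2}}. \tag{9}$$

On $[-1/2,1/2]^N$, uniformly in $W$, we have

$$D_t(x)=c_0+O(\|x\|_p),\qquad G_t(x)=c_0b_t+O(\|x\|_p),\qquad c_0=2^NN^{\kappa/p}. \tag{10}$$

Let $y=b/2$. As $W\to\infty$ and $\beta\to0$,

$$G_N(y)\to2^{N-2}\big\{[(7/8)^p+N-1]^{\kappa/p}-[(9/8)^p+N-1]^{\kappa/p}\big\}<0.$$

Fix $\beta$ so small that $G_N(y)$ is below a negative constant for all large $W$. Put $h=W^{-\theta}$ and $z=(h,\dots,h,-h)$. For large $W$ the following moves form a circuit.

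(i) *Step from $z$ to $y$.* At $z$, the second term in the denominator of (9) is $O(W^{1-\theta q})$, which tends to zero. Also $h=o(b_t)$ for every $t$, since $\theta>1$. Thus $T_t^0(z)=b_t(1+o(1))$, and this is a partial step.

(ii) *Reverse coordinate $N$.* By (9) and the choice of $\beta$, there is a constant $c>0$ with $T_N^0(y)\le-2c/W$. One partial step moves coordinate $N$ alone to $-c/W$.

(iii) *For $k=1,\dots,m$ in turn, slide coordinate $k$ from $b_k/2$ to $h$.* During this move $\|x\|_p=O(W^{-(k-1)/m})$, so $G_k(x)=O(W^{-(k-1)/m})$ by (10). Moreover $\|x\|_p\ge|x_{k+1}|$, which is a positive constant times $W^{-k/m}$. Therefore, for some constant $c'>0$,

$$\begin{aligned}\nabla_kC^0(x)/K&=D_k(x)x_k+W\|x\|_p^\kappa x_k^{p-1}-G_k(x)\\&\ge c'W^{1-\kappa k/m-\theta(p-1)}-O(W^{-(k-1)/m}).\end{aligned}$$

The first exponent exceeds the second by $1-\theta(p-1)-(\kappa-1)k/m-1/m$, which is positive by (8). So the derivative is positive, as a downward slide requires.

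(iv) *Slide coordinate $N$ from $-c/W$ up to $-h$.* Here $G_N(x)=c_0\beta+O(1/W)>0$, so $T_N^0(x)>0>x_N$. The slide ends at $z$. ∎

This construction needs $K<3$. For rectangular distances a different circuit covers $K=3$.

LEMMA 6. *If $p=1$ and $K=3$, some set of weighted demand points, with $N\ge2$, admits a circuit.*

*Proof.* We first find a closed path in three variables $s,U,V\ge0$. We then split $U$ and $V$ into many coordinates, and finally choose the demand points.

*The path.* Let $c=1/\sqrt2$, let $W>0$ be small, and put $S=s+U+V$. Define

$$P_0=WS^2+s+c(V-U),\qquad P_\pm=WS^2\pm(cs+V-U).$$

For $0\le s\le2$ let $l_1=2+cs$, $l_2=s+2c$ and $l_3=c(2-s)$, and set

$$U(s)=cs+W(l_2^2-l_3^2+\tfrac14),\qquad V(s)=c(2-s)-W(l_1^2-l_2^2+\tfrac14).$$

For small $W$, $U(s)$ increases from $U(0)=W/4$, and $V(s)$ decreases from a positive value to $V(2)=-W/4$. Let $\xi$ be the zero of $V(s)$. Starting from the origin, the path has six stages:

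1. Raise $s$ to $2$.
2. Raise $U$ to $U(\xi)$.
3. Lower $s$ to $\xi$.
4. Follow $(s,U(s),V(s))$ until $s=0$.
5. Lower $U$ to $0$.
6. Lower $V$ to $0$.

At $(2,U(s),0)$, $(s,U(s),V(s))$ and $(0,0,V(s))$, the sum $S$ equals $l_1$, $l_2$ and $l_3$ respectively, up to $O(W)$. Substitution shows that in stage 4

$$\begin{aligned}P_-(s,U,V)-P_-(2,U,0)&=W/4+O(W^2),\\P_+(0,0,V)-P_+(s,U,V)&=W/4+O(W^2).\end{aligned} \tag{11}$$

The first relation persists in stage 5, where $U=O(W)$ and the terms without a factor $W$ do not depend on $U$. In stage 4 we also have

$$\begin{aligned}P_0&=1+W[l_2^2-c(l_1^2-l_3^2)-c/2]+O(W^2)\\&=1+W[(s-1+c)^2+(1-c)/2]+O(W^2).\end{aligned}$$

Now $(1-c)/2>1/10$, and $P_0$ increases with $s$. Fix $W$ so small that $P_0>\beta_0:=1+W/10$ in stages 3 and 4, and the differences in (11) exceed $W/5$ in the stages indicated. Replace stage 4 by a monotone staircase with edges parallel to the axes, close enough to preserve these strict inequalities.

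*The coordinates.* Divide $[0,U(\xi)]$ into $k$ equal intervals, and let $u_i$ be the length of the part of the $i$th interval lying below $U$. Define $v_i$ in the same way from $[0,V(0)]$. Then $U=\sum u_i$ and $V=\sum v_i$. The path becomes a closed path in $[0,3]^N$, $N=2k+1$, along which the coordinates $(s,u,v)$ move one at a time.

Choose $k$ so large that $P_-(2,U,0)$ and $P_+(0,0,V)$ vary by less than $W/5$ on each interval. By (11), the largest value of $P_-$ while $u_i$ rises is less than its smallest value while $u_i$ falls. Choose $\beta_i^-$ strictly between these values. Choose $\beta_i^+$ likewise for $v_i$ and $P_+$. In stages 2 to 6, each moving coordinate then travels strictly against the sign of its component in the field

$$\big(P_0-\beta_0;\ \ P_--\beta_1^-,\dots,P_--\beta_k^-;\ \ P_+-\beta_1^+,\dots,P_+-\beta_k^+\big). \tag{12}$$

*The demand points.* We make $\nabla C^0/3$ uniformly close to (12) on $[0,3]^N$, with $M_1^0(0)$ close to $1/2$. A demand point $a$ of weight $w$ contributes $w\|x-a\|_1^2\operatorname{sgn}(x_t-a_t)$ to $\nabla_tC^0/3$. It contributes $w\|a\|_1^2/|a_1|$ to $M_1^0(0)$, where $a_1$ here denotes its $s$ coordinate.

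Place weight $W$ at $-\nu(1,\dots,1)$. As $\nu\downarrow0$, this supplies the terms $WS^2$, and its contribution to $M_1^0(0)$ vanishes.

Place weights $(1+c)/(4R)$ and $(1-c)/(4R)$ at

$$(-R;\,4,\dots,4;\,-1,\dots,-1)\quad\text{and}\quad(-R;\,-1,\dots,-1;\,4,\dots,4).$$

Their distances from $(s,u,v)$ are $R+5k+s\pm(V-U)$. They supply the linear terms of (12), up to a constant vector and an error $O(1/R)$. Their contribution to $M_1^0(0)$ tends to $1/2$ as $R\to\infty$.

With $\nu$ and $R$ fixed, write the constant vector still required as $\sum g_\sigma\sigma$, where $\sigma$ ranges over $\{-1,1\}^N$ and all $g_\sigma>0$. This is possible because the sign vectors span $\mathbb R^N$ and sum to zero. Weights $g_\sigma/(NR')^2$ at the points $-R'\sigma$ supply this vector as $R'\to\infty$, and their contribution to $M_1^0(0)$ vanishes.

All points of $[0,3]^N$ are regular for these data. With sufficiently close approximation, stages 2 to 6 consist of slides. By (2), $T_1^0(0)$ is close to $2\beta_0>2$, so stage 1 is a partial step. ∎

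THEOREM 3. *Let $1\le p<2$ and $K>p+1$, and suppose that $K\ne3$ or $p=1$. Then there is a problem (1), in some dimension, for which $T$ has an orbit of period greater than one. If in addition $K\le3$, the orbit can be chosen attracting.*

*Proof.* For $K\le3$, combine Lemma 4 with Lemma 5 or Lemma 6. For $K>3$ the familiar overshooting on a line suffices. Take $N=1$ in the example of Theorem 2. By (6), $T'(0)=(2-K)/(1+\epsilon)<-1$ for small $\epsilon$. Since $T(1)>-1$, there is an $h\in(0,1)$ with $T(h)=-h$, and then $T(-h)=h$. ∎

COROLLARY. *For $p=1$, the algorithm converges for every problem, in every dimension and from every starting point, if and only if $0<K\le2$.*

An attracting orbit draws in an open set of starting points, and by the implicit function theorem it survives small changes in the data. The failures for $K\le3$ are thus robust, although by Property 2 the optimum of the same problem is locally attracting. For $p=1$ and $2<K<5/2$, condition (8) holds with $m=2$, so such cycles occur already in three dimensions.

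For $1<p<2$, Theorems 1 and 3 leave undecided the interval $\max\{2,2p-1\}<K\le p+1$, whose length is at most $1/2$, and the single value $K=3$. We also have not decided whether cycles with $K\le3$ occur in the plane.

## 5. MULTIFACILITY LOCATION

For $m$ new facilities $x=(x_1,\dots,x_m)$ and nonnegative weights, consider

$$\text{minimize } G(x)=\sum_i\sum_jw_{ij}L(x_i-a_j)^K+\sum_{i<g}v_{ig}L(x_i-x_g)^K.$$

Assume that every facility occurs in a term of positive weight. Morris's algorithm applies (2) to each facility in turn, treating the current positions of the others as demand points. Let $x^r$ be the configuration after $r$ complete passes.

THEOREM 4. *If $1\le p\le2$, $0<K\le2$ and $\epsilon>0$, then from any start $(x^r)$ converges to a stationary point of $G$. For $K\ge1$ this point minimizes $G$.*

*Proof.* Each new coordinate is an average of existing ones. All facilities therefore stay in a box containing the demand points and the starting positions. There the denominators in (2) lie between positive constants, and $\nabla G$ is Lipschitz.

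Summing Lemma 1 over a pass gives the first inequality in (5) with $f=G$. By (2), the gradient with respect to $x_g$, taken just before $x_g$ is updated, is $O(\|x_g^{r+1}-x_g^r\|)$. The configuration at that moment is within $\|x^{r+1}-x^r\|$ of $x^r$, so the Lipschitz property gives the second inequality. Finally, $G$ is analytic, and it is convex for $K\ge1$. ∎
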